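# Sharp local $L^\infty$ estimates for the HOSVD truncation of $|\mathbf x|^{-\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth functions, the pointwise error of a tensor truncation is almost as small as its $L^2$ error. We show that this fact does not localise. Let $f(\mathbf x)=|\mathbf x|^{-\gamma}$ on $[0,1]^d$, where $d\ge3$ and $0<\gamma<d/2$. Truncate its higher order singular value decomposition (HOSVD) with equal or balanced ranks, and let $\varepsilon$ be the $L^2$ error. On a box which avoids the origin and touches $q$ coordinate hyperplanes, the maximum error is at most $\varepsilon^{1-q/(d-2\gamma)-o(1)}$. Suitable balanced ranks attain this exponent, and they can be taken equal if the box touches a coordinate axis. In particular, the truncations of the three-dimensional Newton potential form an unbounded sequence in every neighbourhood of every point of the axes.

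**AMS Subject Classifications:** 15A69, 15A18, 41A63, 47G10, 26D10

**Key words:** tensor truncation, HOSVD, point singularity, Newton potential, localisation, Gagliardo–Nirenberg inequality

## 1 Introduction

The HOSVD truncation (cf. De Lathauwer et al. [4]) reduces the ranks of a multivariate function and controls the error $\delta f$ in $L^2$. Hackbusch [5] proved that $\delta f$ inherits bounds on the non-mixed derivatives of $f$. For $f\in H^m$, $m>d/2$, he deduced from the Gagliardo–Nirenberg inequality that $\|\delta f\|_\infty\le C\|\delta f\|_{L^2}^{1-d/(2m)}$. Related regularity results are due to Uschmajew [12] and Ali–Nouy [1].

Many functions of practical interest have a point singularity. The standard example is the Newton potential $1/|\mathbf x|$; see [7] for its Tucker approximation and [8] for rank bounds for point singularities. In [5, §2.4], the estimate

$$\|\delta f\|_{\infty,\Omega'}\le C\,\|\delta f\|_{L^2(\Omega)}^{1-\frac d{2m}} \tag{1.1}$$

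is stated for boxes $\Omega'\subset\Omega$ that do not contain the singularity, with $C$ determined by the derivatives of $f$ on $\Omega'$. The same section leaves open whether weighted versions hold.

We determine the correct exponent in (1.1) for $f=|\mathbf x|^{-\gamma}$ on $[0,1]^d$, where $d\ge3$ and $0<\gamma<d/2$, and for ranks that are balanced in the sense of §2.2. If $\Omega'$ touches $q$ coordinate hyperplanes, the exponent is

$$\kappa=1-\frac q{d-2\gamma}$$

up to $o(1)$ (Theorem 2.1). Thus (1.1) fails for large $m$ as soon as $q\ge1$. For the Newton potential and a box touching an axis, $\kappa=-1$: *along a sequence of equal ranks, the local error grows like the reciprocal of the $L^2$ error.* The function is analytic on this box, and approximations by sums of Gaussians converge uniformly there (cf. [3]). The global results of [5] are not affected. In §2.4 we show that a product weight restores the estimate, whereas powers of $|\mathbf x|$ do not.

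The closest negative result known to us is that of Jeong–Townsend [6], who use a divergent Fourier series to construct a continuous bivariate kernel with a pointwise divergent singular value expansion. The role of the coordinate hyperplanes recalls the classical failure of localisation for multiple Fourier series (cf. [13, Chapter XVII]). In our problem the function is prescribed, and its singular functions are not known explicitly.

The upper bound is proved in §3. For the lower bound, we show in §4 that certain singular functions in the last $d-1$ variables are large close to the origin, and that truncation in these variables preserves this property. We also need that no singular function in the first variable is too small on a fixed interval. This is proved in §5.

The lower bounds concern suprema over boxes for suitably chosen ranks. We do not assert them for every rank, nor do we assert divergence at an individual point of an axis.

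## 2 Local $L^\infty$ estimates

### 2.1 Notations

Throughout, $d\ge3$, $\Omega=[0,1]^d$, and

$$f(\mathbf x)=|\mathbf x|^{-\gamma},\qquad 0<\gamma<d/2,\qquad a:=d-2\gamma,\quad \beta:=\gamma/2,\quad n:=d-1 .$$

We write $\|\cdot\|$ for the $L^2$ norm and $\langle g,\tilde g\rangle=\int g\tilde g$ for the bilinear pairing on the unit cube of the appropriate dimension.

Split $\mathbf x=(x,y)\in[0,1]\times[0,1]^n$. The operator $(Tv)(x)=\int f(x,y)v(y)\,\mathrm dy$ has singular values $\sigma_1\ge\sigma_2\ge\dots$ and real orthonormal singular functions with

$$Tv_k=\sigma_ku_k,\qquad T^*u_k=\sigma_kv_k .$$

Let $P_r$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_r\}$. Since $f$ is symmetric, its HOSVD truncation to rank $\mathbf r=(r_1,\dots,r_d)$ and the corresponding error are

$$f_{\mathbf r}:=(P_{r_1}\otimes\dots\otimes P_{r_d})f,\qquad \delta f:=f_{\mathbf r}-f .$$

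The standard error bounds (cf. [4]) give

$$\sigma_{r+1}^2\le\|\delta f\|^2\le d\sum_{k>r}\sigma_k^2,\qquad r=\min_jr_j. \tag{2.1}$$

We use the Gagliardo–Nirenberg inequality [9] in the following form. If $Q\subset\mathbb R^p$ is a cube of side $\rho$ and $\vartheta:=(|\alpha|+p/2)/m<1$, then

$$\rho^{|\alpha|+p/2}\|\partial^\alpha g\|_{\infty,Q}\le C_{m,p}\Big(\sum_{|\alpha'|\le m}\rho^{|\alpha'|}\|\partial^{\alpha'}g\|_{L^2(Q)}\Big)^{\vartheta}\|g\|_{L^2(Q)}^{1-\vartheta}. \tag{2.2}$$

Given a small parameter $\sigma$, the notation $A\preceq B$ means that $A\le C_\epsilon\sigma^{-\epsilon}B$ for every $\epsilon>0$. The constant is independent of $\sigma$ and of the point of evaluation. The parameter is $\sigma_k$ in §3 and §5, and a length $\ell$ in §4.

### 2.2 The Local Exponent

A family of ranks $\mathbf r=\mathbf r(\tau)$, defined for all small $\tau>0$, is called *balanced* if

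$$\sigma_{r_j}=\tau^{1+o(1)}\qquad(\tau\to0,\ 1\le j\le d).$$

We shall see that discarding all singular values below $\tau$ gives a balanced family, and that every balanced family satisfies $\|\delta f\|=\tau^{1+o(1)}$.

**Theorem 2.1** *Let $\Omega'=J_1\times\dots\times J_d$ with closed intervals $J_j\subset[0,1]$ of positive length, and assume $0\notin\Omega'$. Set*

$$q:=\#\{j:0\in J_j\},\qquad\kappa:=1-\frac q{d-2\gamma}.$$

*(a) For every balanced family, and in particular for equal ranks tending to infinity,*

$$\|\delta f\|_{\infty,\Omega'}\le\|\delta f\|^{\kappa-o(1)}. \tag{2.3a}$$

*(b) There is a balanced family with*

$$\|\delta f\|_{\infty,\Omega'}=\|\delta f\|^{\kappa+o(1)}. \tag{2.3b}$$

*(c) If $q=d-1$, that is, if $\Omega'$ touches a coordinate axis, the family in (b) can be chosen with $r_1=\dots=r_d$.*

The exponent has a simple interpretation. The $L^2$ norm of $f$ on $[0,h]^d$ is proportional to $h^{a/2}$, so accuracy $\tau$ corresponds to resolution $h=\tau^{2/a}$. An error of norm $\tau$ on a set of width $h$ in $q$ directions has height $\tau h^{-q/2}=\tau^\kappa$.

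### 2.3 Examples

For the Newton potential, $d=3$ and $\gamma=1$, the exponents are as follows.

| Position of $\Omega'$ | $q$ | $\kappa$ |
|---|---|---|
| touches no coordinate plane | 0 | $1$ |
| touches a coordinate plane, but no axis | 1 | $0$ |
| touches an axis | 2 | $-1$ |

Take $\Omega'=[\frac12,1]\times[0,\frac12]^2$ and $\mathbf r=(r,r,r)$. By Theorem 2.1c and Lemma 3.1, there is $c>0$ such that

$$\|\delta f\|\le \mathrm e^{-c\sqrt r}\quad\text{for all large }r,\qquad \|\delta f\|_{\infty,\Omega'}\ge \mathrm e^{c\sqrt r}\quad\text{for infinitely many }r .$$

The same holds for the hierarchical truncation of [5, §4.2] with all ranks equal to $r$. Indeed, for $d=3$ its only additional projection acts on $f$ like the projection in the complementary variable.

For any $d\ge3$, the equal-rank truncations converge locally uniformly on $\Omega\setminus\{0\}$ if $\gamma<1/2$. If $\gamma>1/2$, they form an unbounded sequence in every neighbourhood of every point of the axes. By even reflection, these statements carry over to $[-1,1]^d$, where the singularity is an interior point.

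### 2.4 Weighted Estimates

Lemma 3.1 of [5] states that $\|A\,\delta g\|\le\sqrt2\,\|Ag\|$ for the HOSVD truncation of any $g$ in the domain of an operator $A$ that acts on a single variable. A derivative restricted to $\Omega'$ is not such an operator, which explains the failure of (1.1). The lemma does apply to $A=x_j^m\partial_j^m$.

**Proposition 2.2** *(a) Let $m>d/2$ and $N_m(g):=\|g\|+\sum_j\|x_j^m\partial_j^mg\|<\infty$. The error of every HOSVD truncation of $g$ satisfies*

$$\big\|(x_1\cdots x_d)^{1/2}\,\delta g\big\|_\infty\le C_{m,d}\,N_m(g)^{\frac d{2m}}\|\delta g\|^{1-\frac d{2m}}.$$

*For $g=f$, the left-hand side is therefore at most $\|\delta f\|^{1-o(1)}$.*

*(b) The last conclusion fails, even for equal ranks, if the weight is replaced by $(x_1\cdots x_d)^\theta$ with $\theta<1/2$, or by any power of $|\mathbf x|$.*

**Proof of (a).** Fix $\mathbf x\in(0,1]^d$ and define $\varphi(\mathbf t)=(x_1\cdots x_d)^{1/2}\delta g(x_1t_1,\dots,x_dt_d)$ on $[\frac12,1]^d$. Its $L^2$ norm is at most $\|\delta g\|\le\|g\|$. By the quoted lemma, the $L^2$ norms of $\partial_j^m\varphi$ are at most $2^{m+1}N_m(g)$. On a cube these quantities control the full $H^m$ norm (cf. [11]), so (2.2) applies. Finally, $N_m(f)<\infty$ for all $m$. ∎

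Part (b) is proved in §4.3.

## 3 The Upper Bound

### 3.1 Singular Values

The following decay is well known. We include a short proof.

**Lemma 3.1** *There are $C,c>0$ with $\sigma_k\le C\mathrm e^{-c\sqrt k}$. Consequently, $k\preceq1$, and $\sum_{i\ge k}i^d\sigma_i^\theta\preceq\sigma_k^\theta$ for every $\theta>0$.*

**Proof.** Since $f\in L^s(\Omega)$ for some $s>2$, its $L^2$ norm on $\{x\le2^{-N}\}$ is $O(\mathrm e^{-cN})$. On each strip $2^{-i-1}\le x\le2^{-i}$, $0\le i<N$, write

$$f=(4^{-i}+|y|^2)^{-\beta}(1-t)^{-\beta},\qquad t=\frac{4^{-i}-x^2}{4^{-i}+|y|^2}\in[0,\tfrac34].$$

The first $N$ terms of the binomial series separate $x$ from $y$ and have relative error $O((4/5)^N)$. Hence $\sigma_{N^2+1}\le C\mathrm e^{-cN}$. For the last assertion use $\sigma_i^\theta\le\sigma_k^{\theta-\epsilon}\sigma_i^\epsilon$. ∎

### 3.2 Singular Functions

Fix $k$ and put $\sigma=\sigma_k$ and $h=h_k:=(\sigma_k/\sigma_1)^{2/a}$. The function $v_k$ is radial. We write $u_k(x)=w_1(x)$ and $v_k(y)=w_n(|y|)$. For $(p,p')=(1,n)$ and $(p,p')=(n,1)$ we then have

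$$\sigma w_p(\rho)=\int_{[0,1]^{p'}}(\rho^2+|z|^2)^{-\beta}\,w_{p'}(|z|)\,\mathrm dz. \tag{3.1}$$

**Lemma 3.2** *For $p\in\{1,n\}$, $0<\rho\le\sqrt p$, and every fixed $i\ge0$,*

$$|w_p^{(i)}(\rho)|\preceq\rho^{-p/2-i},\qquad |w_p(\rho)|\preceq\rho^{-p/2}(\rho/h)^{1/2}. \tag{3.2}$$

*In particular, $|u_k(x)|\preceq(x+h_k)^{-1/2}$.*

**Proof.** Differentiation under the integral and the bound $|\partial^\alpha f|\le C_\alpha|\mathbf x|^{-|\alpha|}f$ show that

$$\big\||z|^{|\alpha|}\partial_z^\alpha w_p(|z|)\big\|\le C_\alpha/\sigma. \tag{3.3}$$

Apply (2.2) on the cube $Q_\rho=[\rho/(2\sqrt p),\rho/\sqrt p]^p$ with arbitrarily large $m$, and take derivatives along its diagonal. Since $w_p(|\cdot|)$ has norm 1, the first estimate follows.

For the second estimate, consider the statement

$$S(b):\qquad |w_p(\rho)|\preceq\rho^{-p/2}(\rho/h)^b\quad\text{for both values of }p .$$

We know $S(0)$, which also settles the range $\rho\ge h$ for every $b\ge0$. Assume $S(b)$ with $0\le b<\frac12$, and put $b'=\min\{\frac12,b+\frac a4\}$. For a fixed $m>d$, (3.1) yields

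$$|w_p^{(m)}(\rho)|\preceq\sigma^{-1}h^{-b}\int_0^\infty(\rho+t)^{-\gamma-m}\,t^{b+p'/2-1}\,\mathrm dt=C\rho^{-p/2-m}(\rho/h)^{b+a/2}.$$

For $\rho\le h$, Taylor's formula at the point $h$ now gives

$$|w_p(\rho)|\preceq h^{-p/2}+\int_\rho^ht^{-p/2}(t/h)^{b+a/2}\,\frac{\mathrm dt}t\le C\rho^{-p/2}(\rho/h)^{b'},$$

because $t^{b'-p/2}$ is non-increasing and $b'<b+a/2$. This is $S(b')$. Finitely many steps lead to $S(\frac12)$. ∎

For $p=1$ and $b=\frac12$, the Taylor remainder above converges as $\rho\to0$. Hence $u_k\in C[0,1]$, and every $f_{\mathbf r}$ is continuous on $\Omega$.

### 3.3 Proof of Theorem 2.1a

Lemma 4.2 below, whose proof does not use this subsection, shows that all $\sigma_k$ are positive and

$$\sigma_{k+1}=\sigma_k^{1+o(1)}. \tag{3.4}$$

Thus truncation at the threshold $\tau$ is balanced. By (2.1) and Lemma 3.1, every balanced family has $\|\delta f\|=\tau^{1+o(1)}$.

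In the orthogonal expansion

$$f=\sum_{\mathbf k\in\mathbb N^d}c_{\mathbf k}\,u_{k_1}\otimes\dots\otimes u_{k_d} \tag{3.5}$$

we have $|c_{\mathbf k}|\le\sigma_k$, where $k=\max_jk_j$. There are at most $k^d$ terms with a given $k$. By Lemma 3.2, each of them has modulus

$$\preceq\sigma_k\prod_{j=1}^d(x_j+h_k)^{-1/2}, \tag{3.6}$$

which is $\preceq\sigma_k^\kappa$ on $\Omega'$.

If $\kappa>0$, the series converges uniformly on $\Omega'$. Summing the omitted terms by Lemma 3.1 gives $\|\delta f\|_{\infty,\Omega'}\le\tau^{\kappa-o(1)}$. If $\kappa\le0$, we sum the retained terms instead and use that $f$ is bounded on $\Omega'$. ∎

## 4 The Lower Bound

We shall use the following fact, which is proved as Theorem 5.3. For every compact interval $J\subset(0,1]$ of positive length,

$$\max_J|u_k|=\sigma_k^{o(1)}\qquad(k\to\infty). \tag{4.1}$$

### 4.1 Test Functions

Fix $\eta\ge0$. For $\ell\to0$ set

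$$E:=\ell^{-\eta},\qquad\tau:=\ell^{a/2}E^{-2n}.$$

The symbol $O(\ell^\infty)$ denotes a quantity that is $O(\ell^N)$ for every $N$.

**Lemma 4.1** *There are complex-valued functions $\phi,\psi$ on $[0,1]$, with $\phi=\psi$ if $\eta=0$, such that the following holds for $\Psi:=\psi^{\otimes n}$.*

*(i) $|\phi(x)|+|\psi(x)|\preceq\ell^{-1/2}\min\{x/\ell,\ell/x\}^N$ for every fixed $N$.*

*(ii) $\langle T\Psi,\phi\rangle=c_1\tau+O(\ell^\infty)$ with a constant $c_1>0$.*

*(iii) $\|T\Psi\|+\|T^*\phi\|\preceq\tau$.*

*(iv) $\|(I-P_{k-1})\psi\|\preceq E^{2-2n}\sigma_k/\tau+O(\ell^\infty)$, uniformly in $k$.*

**Proof.** 1) We first work on $\mathbb R_+=(0,\infty)$. For $\xi\in\mathbb R$, the function $t^{\mathrm i\xi}\mathrm e^{-\log^2t}$ has the Mellin transform $M_\xi(s)=\sqrt\pi\,\mathrm e^{(s+\mathrm i\xi)^2/4}$. For $\frac{1-\gamma}2<\operatorname{Re}s<\frac12$, the beta integral gives

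$$\int_{\mathbb R_+^n}f(x,y)\,|y|^{2s+\gamma-d}\,\mathrm dy=B(s)\,x^{2s-1},\qquad B(s)=c_0\,\Gamma\big(s+\tfrac{\gamma-1}2\big)\Gamma\big(\tfrac12-s\big),$$

with $c_0>0$. Integrating over a vertical line, define

$$\psi_\xi(x)=\frac1{\pi\mathrm i}\int\frac{M_\xi(s)}{\Gamma(s)}\,x^{2s-1}\,\mathrm ds,\qquad \chi_\xi(y)=\frac1{\pi\mathrm i}\int\frac{M_\xi(s)}{\Gamma(s)B(s)}\,|y|^{2s+\gamma-d}\,\mathrm ds .$$

Both integrands are entire and decay rapidly in vertical strips, so the line can be shifted arbitrarily. On each line, Stirling's formula gives $|1/\Gamma(s)|\le C(1+|s|)^C\mathrm e^{\pi|\operatorname{Im}s|/2}$. Therefore

$$\begin{aligned}|\psi_\xi(x)|&\le C_N(1+|\xi|)^{C_N}\,\mathrm e^{\pi|\xi|/2}\min\{x,1/x\}^N,\\ |\chi_\xi(y)|&\le C_N(1+|\xi|)^{C_N}\,\mathrm e^{3\pi|\xi|/2}\min\{|y|,1/|y|\}^N.\end{aligned} \tag{4.2}$$

Fubini's theorem on suitable lines yields

$$\int_0^\infty\mathrm e^{-tx^2}\psi_\xi(x)\,\mathrm dx=t^{\mathrm i\xi}\mathrm e^{-\log^2t},\qquad\int_{\mathbb R_+^n}f(x,y)\chi_\xi(y)\,\mathrm dy=\psi_\xi(x). \tag{4.3}$$

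2) Insert $f=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}\mathrm e^{-t|\mathbf x|^2}\mathrm dt$. By (4.3),

$$\int_{\mathbb R_+^d}f\cdot\big(\psi_{-n\xi}\otimes\psi_\xi^{\otimes n}\big)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}\mathrm e^{-d\log^2t}\,\mathrm dt=:c_1. \tag{4.4}$$

Likewise, for $p\in\{1,n\}$,

$$\int_{\mathbb R_+^p}(\rho^2+|z|^2)^{-\beta}\psi_\xi^{\otimes p}(z)\,\mathrm dz=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1+\mathrm ip\xi}\,\mathrm e^{-p\log^2t-t\rho^2}\,\mathrm dt .$$

Rotate the path to $\arg t=\theta\operatorname{sign}\xi$, where $0<\theta<\pi/2$. The modulus of the last expression is then at most

$$C_{\theta,N}\,\mathrm e^{-p\theta|\xi|}(1+\rho)^{-N}. \tag{4.5}$$

3) Choose $\xi\ge0$ with $\mathrm e^{\pi\xi/2}=E$, and set

$$\psi(x)=\frac{\psi_\xi(x/\ell)}{E\,\ell^{1/2}},\qquad\phi(x)=\frac{\psi_{-n\xi}(x/\ell)}{E^n\ell^{1/2}},\qquad\chi(y)=\frac{\chi_\xi(y/\ell)}{E\,\ell^{(a+n)/2}}.$$

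Since $\xi=O(\log\frac1\ell)$, (4.2) gives (i). Outside $\Omega$ we have $f\le1$, and the $L^1$ norms of $\phi,\Psi,\chi$ outside their unit cubes are $O(\ell^\infty)$. Restricting the integrals to the unit cubes therefore causes errors $O(\ell^\infty)$.

By homogeneity, (4.4) gives (ii). From (4.5) we get

$$\|T\Psi\|+\|T^*\phi\|\le C_\theta\,\ell^{a/2}E^{-n}\mathrm e^{-n\theta\xi}+O(\ell^\infty).$$

As $\theta$ is arbitrarily close to $\pi/2$, this proves (iii). Finally, (4.2) and (4.3) show that $\|\psi-T\chi\|=O(\ell^\infty)$ and $\|\chi\|\preceq E^2\ell^{-a/2}=E^{2-2n}/\tau$. Now (iv) follows from $\|(I-P_{k-1})T\|=\sigma_k$. ∎

### 4.2 Choice of the Rank

**Lemma 4.2** *For every small $\ell$ there is an index $k$ with*

$$\sigma_k=\tau^{1+o(1)}\qquad\text{and}\qquad|\langle\Psi,v_k\rangle|\succeq1.$$

*Moreover, all singular values are positive, and (3.4) holds.*

**Proof.** Expand

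$$\langle T\Psi,\phi\rangle=\sum_k\sigma_k\langle\phi,u_k\rangle\langle\Psi,v_k\rangle .$$

The terms with $\sigma_k<\tau\ell$ contribute at most $\tau\ell\|\phi\|\|\Psi\|\preceq\tau\ell$. By Lemma 3.1, only $O(\log^2\ell)$ terms remain. By (ii), one of them has modulus $\succeq\tau$.

For this $k$ we obtain $\sigma_k\succeq\tau$, since $\|\phi\|\|\Psi\|\preceq1$. Next, $\sigma_k|\langle\phi,u_k\rangle|\le\|T^*\phi\|\preceq\tau$ implies $|\langle\Psi,v_k\rangle|\succeq1$. Then $\sigma_k|\langle\Psi,v_k\rangle|\le\|T\Psi\|\preceq\tau$ implies $\sigma_k\preceq\tau$.

Since $\tau$ takes all small positive values, $T$ has infinite rank. To obtain (3.4), choose $\tau$ as the geometric mean of two consecutive singular values. ∎

By symmetry, we may assume that the last $q$ sides of $\Omega'$ are those containing $0$. Let $\Delta$ be a sum of terms from (3.5) in which all $\sigma_{k_j}$ exceed a fixed power of $\ell$. By (3.6), $\|\Delta\|_{\infty,\Omega}\le\ell^{-C}$. By (i), $\|\psi\|_{L^1}\preceq\ell^{1/2}$, and $\psi=O(\ell^\infty)$ outside any fixed neighbourhood of $0$. Hence

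$$|\langle\Delta(x',\cdot),\psi^{\otimes q}\rangle|\preceq\ell^{q/2}\|\Delta\|_{\infty,\Omega'}+O(\ell^\infty)\qquad(x'\in J_1\times\dots\times J_{d-q}). \tag{4.6}$$

### 4.3 Equal Ranks

**Proof of Theorem 2.1c.** Here $q=n$. Fix $\eta>0$ and take $k$ from Lemma 4.2. By (iv),

$$\|(I-P_{k-1}^{\otimes n})\Psi\|\le n\|\psi\|^{n-1}\|(I-P_{k-1})\psi\|\preceq E^{2-2n}\le\ell^{2\eta}. \tag{4.7}$$

The last step uses $d\ge3$.

Consider $\Delta:=f_{(k,\dots,k)}-f_{(k-1,\dots,k-1)}$ and the orthogonal projection $\Pi:=P_k^{\otimes n}-P_{k-1}^{\otimes n}$. Then

$$\Delta=\big((P_k-P_{k-1})\otimes P_k^{\otimes n}\big)f+(P_{k-1}\otimes\Pi)f,$$

and so

$$\langle\Delta(x,\cdot),\Psi\rangle=\sigma_ku_k(x)\langle v_k,P_k^{\otimes n}\Psi\rangle+\sum_{i<k}u_i(x)\big\langle(I\otimes\Pi)f,\,u_i\otimes\Pi\Psi\big\rangle. \tag{4.8}$$

By (4.1), we can choose $x\in J_1$ with $|u_k(x)|\succeq1$. Lemma 4.2 and (4.7) show that the first term in (4.8) has modulus $\succeq\tau$.

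Every term of (3.5) that survives in $(I\otimes\Pi)f$ has one of its last $n$ indices equal to $k$. Thus $\|(I\otimes\Pi)f\|^2\le n\sigma_k^2$. Furthermore, $\|\Pi\Psi\|\preceq\ell^{2\eta}$ by (4.7), and $\sum_{i<k}|u_i(x)|\preceq1$ by Lemmata 3.1 and 3.2. The sum in (4.8) therefore has modulus $\preceq\tau\ell^{2\eta}$, and we conclude that

$$|\langle\Delta(x,\cdot),\Psi\rangle|\succeq\tau. \tag{4.9}$$

Now (4.6) gives

$$\|\Delta\|_{\infty,\Omega'}\succeq\tau\ell^{-n/2}=\tau^{1-n/(a+4n\eta)}.$$

Since $\Delta$ is the difference of two truncation errors, the same bound holds for $\delta f$ at one of the ranks $r\in\{k-1,k\}$. In either case $\sigma_r=\tau^{1+o(1)}$ by (3.4).

This holds for every fixed $\eta>0$. Letting $\eta$ tend to zero sufficiently slowly as $\tau\to0$, we obtain a balanced family of equal ranks with $\|\delta f\|_{\infty,\Omega'}\ge\tau^{\kappa+o(1)}$. Part (a) supplies the reverse inequality. ∎

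**Proof of Proposition 2.2b.** A power of $|\mathbf x|$ is bounded below on $\Omega'$, so Theorem 2.1c excludes it. For the product weight, fix $\eta>0$ and combine (4.9) with $\|x^{-\theta}\psi\|_{L^1}\preceq\ell^{1/2-\theta}$. The weighted supremum of $\Delta$ is then $\succeq\tau\ell^{-n(1/2-\theta)}$, which is incompatible with a bound $\tau^{1-o(1)}$. ∎

### 4.4 General Boxes

**Proof of Theorem 2.1b.** Take $\eta=0$, so that $\phi=\psi$ and $\tau=\ell^{a/2}$. Fix $0<\mu<a/2$ and put

$$K=\{k:\tau\ell^\mu\le\sigma_k\le\tau\ell^{-\mu}\},\qquad R=\max K,\qquad\psi'=P_R\psi,\qquad\psi''=\sum_{k\in K}\langle\psi,u_k\rangle u_k .$$

For small $\ell$, the set $K$ is non-empty by Lemma 4.2. From (iv) and (iii) we get

$$\|\psi-\psi'\|\preceq\ell^\mu,\qquad\|\psi'-\psi''\|\le\frac{\|T^*\psi\|}{\tau\ell^{-\mu}}\preceq\ell^\mu .$$

Also, $\|T^*\psi'\|$ and $\|T^*\psi''\|$ are at most $\|T^*\psi\|\preceq\tau$.

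By symmetry of $f$, the inequality $|\langle f,g_1\otimes\dots\otimes g_d\rangle|\le\|T^*g_i\|\prod_{j\ne i}\|g_j\|$ holds for every $i$. Replace the factors in $\langle f,\psi^{\otimes d}\rangle$ one at a time by $\psi''$ or $\psi'$, each time taking $i$ different from the position being changed. Each step costs $\preceq\tau\ell^\mu$. With $m=d-q\ge1$, (ii) therefore gives

$$|\langle f,\psi''^{\otimes m}\otimes\psi'^{\otimes q}\rangle|\succeq\tau .$$

Since $\#K\preceq1$, there are $k_1,\dots,k_m\in K$ such that

$$A:=\langle f,u_{k_1}\otimes\dots\otimes u_{k_m}\otimes\psi'^{\otimes q}\rangle\qquad\text{satisfies}\qquad|A|\succeq\tau .$$

Define

$$\Delta:=\Big(\bigotimes_{j=1}^m(P_{k_j}-P_{k_j-1})\otimes P_R^{\otimes q}\Big)f .$$

Then $\langle\Delta(x',\cdot),\psi^{\otimes q}\rangle=A\prod_{j\le m}u_{k_j}(x_j)$. By (4.1) and (4.6),

$$\|\Delta\|_{\infty,\Omega'}\succeq\tau\ell^{-q/2}=\tau^\kappa .$$

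The function $\Delta$ is a signed sum of $2^m$ truncations whose signs add up to zero. Hence one of these truncations has local error $\succeq\tau^\kappa$. By (3.4), its ranks satisfy $|\log\sigma_{r_j}/\log\tau-1|\le2\mu/a+o(1)$. Let $\mu$ tend to zero sufficiently slowly, and use part (a). ∎

## 5 Analysis of the Singular Functions

It remains to prove (4.1). We combine an identity of Rellich–Pohozaev type with a propagation of smallness. The use of condenser potentials for singular vectors is familiar from the theory of Hankel operators and Markov functions (cf. [2]).

### 5.1 Dilatations

**Lemma 5.1** *Let $\Sigma$ be the union of the faces $\{y_j=1\}$ of $[0,1]^n$. For every $k$,*

$$u_k(1)^2+\int_\Sigma v_k^2=d-2\gamma .$$

**Proof.** Pair Euler's relation $x\partial_xf+y\cdot\nabla_yf=-\gamma f$ with $u_k\otimes v_k$. Both terms on the left belong to $L^2(\Omega)$. Division by $\sigma_k$ gives

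$$\int_0^1xu_k'u_k\,\mathrm dx+\int_{[0,1]^n}(y\cdot\nabla v_k)v_k\,\mathrm dy=-\gamma .$$

Integrate by parts. The origin does not contribute, since $\rho^pw_p(\rho)^2\to0$ by (3.2). The two integrals equal $\frac12(u_k(1)^2-1)$ and $\frac12(\int_\Sigma v_k^2-n)$. ∎

### 5.2 Propagation of Smallness

We use the notation of §3.2 and let $k\to\infty$ along a fixed subsequence. A quantity is called *small* if it is $O(\sigma^c)$ for some $c>0$.

**Lemma 5.2** *Let $(p,p')$ be $(1,n)$ or $(n,1)$. If $w_p$ is uniformly small on a fixed compact interval of positive length in $(0,\sqrt p]$, then $w_{p'}$ is uniformly small on $[\frac12,\sqrt{p'}]$.*

**Proof.** 1) *Three transforms.* Put $W_p(z)=w_p(\sqrt z)$, and let $\nu_p$ be the image of Lebesgue measure on $[0,1]^p$ under the squared Euclidean norm. Then (3.1) reads

$$\sigma W_p(z)=\int(z+t)^{-\beta}W_{p'}(t)\,\mathrm d\nu_{p'}(t),$$

which extends $W_p$ holomorphically to $\mathbb C\setminus(-\infty,0]$. Define

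$$F_1(\lambda)=\frac1\sigma\int\frac{W_{p'}(t)\,\mathrm d\nu_{p'}(t)}{(1+t\lambda)^\beta},\qquad F_2(\lambda)=\frac1\sigma\int\frac{W_{p'}(t)\,\mathrm d\nu_{p'}(t)}{(1+t\lambda)(1+t)^\beta},\qquad F_3(\lambda)=\frac1\sigma\int\frac{W_p(t)\,\mathrm d\nu_p(t)}{(1-t\lambda)^\beta}.$$

The functions $F_1,F_2$ are holomorphic off $I_-:=(-\infty,-1/p']$, and $F_3$ is holomorphic off $I_+:=[1/p,\infty)$. For $z>0$,

$$F_1(1/z)=z^\beta W_p(z),\qquad F_3(-1/z)=z^\beta W_{p'}(z), \tag{5.1}$$

$$F_2(1/z)=-z\int_0^1\theta^{\beta-1}\,W_p'\big((1-\theta)z+\theta\big)\,\mathrm d\theta. \tag{5.2}$$

The last formula follows from $A^{-1}B^{-\beta}=\beta\int_0^1\theta^{\beta-1}((1-\theta)A+\theta B)^{-\beta-1}\mathrm d\theta$ with $A=z+t$ and $B=1+t$. By (3.2),

$$|F_1|,|F_2|\preceq|\lambda|^{d/4}\ \text{ on }I_+,\qquad|F_3|\preceq|\lambda|^{d/4}\ \text{ on }I_-. \tag{5.3}$$

2) *Bounds in the plane.* Choose $\lambda_0,\lambda_1$ with $\lambda_0+\lambda_1=1/p$ and $\lambda_0-\lambda_1=-1/p'$. The map $\lambda=\lambda_0+\lambda_1\cosh\zeta$ takes the strip $0<\operatorname{Im}\zeta<\pi$ conformally onto $D:=\mathbb C\setminus(I_-\cup I_+)$.

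The function $\omega(\lambda):=\operatorname{Im}\zeta/\pi$ extends continuously to $\mathbb C$. It equals $1$ on $I_-$ and $0$ on $I_+$, and it decreases strictly on the real interval between them. It equals $\frac12$ on the line $L:=\{\operatorname{Re}\lambda=\lambda_0\}$.

The closed set $\{\omega\le1-\epsilon\}$ avoids $I_-$ and, outside a compact set, a sector around the negative axis. On this set, $|1+t\lambda|\ge c_\epsilon>0$ for $0\le t\le p'$. Hence $|F_1|,|F_2|\le C_\epsilon/\sigma$ there.

Apply the three-lines theorem to $F_i/\cosh^d(\zeta/4)$ on $0\le\operatorname{Im}\zeta\le\pi(1-\epsilon)$, using (5.3) on the lower edge. Since $|\cosh(\zeta/4)|^4$ is comparable to $1+|\lambda|$ and $\epsilon$ is arbitrary, we obtain

$$\sigma^{\omega(\lambda)}|F_i(\lambda)|\preceq(1+|\lambda|)^{d/4}\qquad(i=1,2), \tag{5.4}$$

uniformly on $\{\omega\le\omega_0\}$ for each $\omega_0<1$. The same argument from the upper edge gives

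$$\sigma^{1/2}|F_3(\lambda)|\preceq(1+|\lambda|)^{d/4}\qquad(\lambda\in L). \tag{5.5}$$

The left-hand side of (5.4) is the modulus of the holomorphic function $\sigma^{-\mathrm i\zeta/\pi}F_i$. We now use the two-constants theorem (cf. [10]): a holomorphic function bounded by $A$, and by $B\le A$ on a boundary set of harmonic measure $\mu$, is bounded by $B^\mu A^{1-\mu}$. Apply it in rectangles of the $\zeta$-plane, slit along a segment if necessary. For $i=1,2$ this shows:

$(*)$ If $\sigma^\omega F_i$ is small on a fixed compact interval of positive length in $(0,\infty)$, it is small on every compact subset of $D$.

3) *From $F_1$ to $F_2$.* By the hypothesis and (5.1), $(*)$ applies to $F_1$. Use Cauchy's estimate on discs of arbitrarily small fixed radius, together with the continuity of $\omega$. It shows that $\sigma^{\omega(1/z)}|W_p'(z)|$ is $\preceq1$ on $[1,p+1]$ and small on $[p+1,p+3]$.

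The function $\omega(1/z)$ is non-decreasing for $z>0$ and strictly increasing for $z\ge p$. Therefore

$$\sigma^{\omega(1/z)}\max_{[1,z]}|W_p'|\quad\text{is small, uniformly for }z\in[p+2,p+3].$$

By (5.2), $(*)$ applies to $F_2$ as well. In particular, $\sigma^{1/2}F_2$ is small on $\{\lambda\in L:|\operatorname{Im}\lambda|\le36\}$.

4) *A positive integral.* The function $F_3$ is bounded and holomorphic on $\operatorname{Re}\lambda\le\lambda_0$, and $-1/p'<\lambda_0<1$. For $0<t\le p'$ and an integer $M\ge d$, closing the contour to the left gives

$$\frac1{2\pi\mathrm i}\int_L\frac{F_3(\lambda)\,\mathrm d\lambda}{(1+t\lambda)(2-\lambda)^M}=\frac{F_3(-1/t)}{t\,(2+1/t)^M}.$$

Multiply by $(1+t)^{-\beta}W_{p'}(t)$ and integrate. By (5.1),

$$\int\frac{t^{\beta-1}\,W_{p'}(t)^2}{(1+t)^\beta(2+1/t)^M}\,\mathrm d\nu_{p'}(t)=\frac\sigma{2\pi\mathrm i}\int_L\frac{F_2(\lambda)F_3(\lambda)}{(2-\lambda)^M}\,\mathrm d\lambda. \tag{5.6}$$

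On $L$ we have $|2-\lambda|\ge\max\{1,|\operatorname{Im}\lambda|\}$. Split the right-hand integral at $|\operatorname{Im}\lambda|=36$. Step 3, (5.4) and (5.5) show that the right-hand side of (5.6) is $\preceq\sigma^c+36^{-M}$ for some $c>0$, uniformly in $M$.

The integrand on the left is non-negative, and $2+1/t\le18$ for $t\ge\frac1{16}$. With $M=\lfloor c\log(1/\sigma)/\log36\rfloor$ we obtain

$$\int_{t\ge1/16}W_{p'}^2\,\mathrm d\nu_{p'}\preceq18^M(\sigma^c+36^{-M})\le2\cdot2^{-M}.$$

Thus the $L^2$ norm of $w_{p'}(|z|)$ on $[0,1]^{p'}\cap\{|z|\ge\frac14\}$ is small. This set contains the cubes $Q_\rho$, $\frac12\le\rho\le\sqrt{p'}$, from the proof of Lemma 3.2, taken in dimension $p'$. The assertion follows from (3.3) and (2.2) with sufficiently large $m$. ∎

### 5.3 Inequality

**Theorem 5.3** *Let $J\subset(0,1]$ be a compact interval of positive length. For every $\epsilon>0$ and all sufficiently large $k$,*

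$$\sigma_k^{\epsilon}\le\max_J|u_k|\le\sigma_k^{-\epsilon}.$$

**Proof.** The upper bound is contained in Lemma 3.2. If the lower bound fails, $w_1=u_k$ is small on $J$ along a subsequence. By Lemma 5.2, $w_n$ is small on $[\frac12,\sqrt n]$. A second application, with the roles exchanged, shows that $w_1$ is small on $[\frac12,1]$. Hence $u_k(1)^2+\int_\Sigma v_k^2\to0$ along this subsequence, which contradicts Lemma 5.1. ∎

This proves (4.1) and completes the proof of Theorem 2.1.
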